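\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bio}{\boldsymbol\iota}
\newcommand{\cE}{\mathcal E}
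\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Asymptotic Normality and Efficiency for a Fourier spot volatility estimator\\ in the presence of microstructure noise with unknown memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a rate-optimal Central Limit Theorem for a Fourier estimator of the spot volatility when the microstructure noise is a stationary linear process with unknown spectral density and any memory parameter $d\in(-1/2,1/2)$. If the spectral density behaves like $|\lambda|^{-2d}$ at the origin, the rate is $n^{(1-2d)/(8-8d)}$. No mixing condition, summability of the autocovariances or smoothness of the spectral density is required. The key device is a separate cutting frequency for the zero-th Fourier coefficient of the volatility. A modification is needed even for i.i.d.\ noise: with the tuning in the $n^{1/8}$ theorem of Mancino, Mariotti and Toscano (2022), the unmodified estimator is inconsistent. We then select all weights and frequencies from the data and obtain a feasible Central Limit Theorem. Finally, we prove a matching lower bound. In one-factor models without leverage and with Gaussian noise, no estimator improves on the rate or on the asymptotic variance of the adaptive one, even if it knows the law of the noise and the dynamics of the volatility.
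\end{abstract}

\section{Introduction}

The Fourier method of Malliavin and Mancino \cite{MM,MM09} recovers the path of the volatility from the Fourier coefficients of the returns. It is attractive for high-frequency data, because microstructure noise lives mostly at high frequencies and the method can leave these out. Mancino, Mariotti and Toscano \cite[Theorem 4.1]{MMT} state that, for i.i.d.\ noise, the Fourier spot volatility estimator is asymptotically mixed normal with the rate $n^{1/8}$. The same rate is attained by the pre-averaging kernel estimator of Figueroa-L\'opez and Wu \cite{FW}, for noise which is conditionally independent over time.

However, microstructure noise is serially correlated \cite{JLZ17}, and two of its sources, order signs and bid-ask spreads, display long memory \cite{LF,GH}. The existing theory covers weak dependence. For the integrated volatility we refer to \cite{Var,JLZ19,DX}. For the spot volatility, the spectral estimators of \cite{BW,BHMR} allow for dependence of finite range, and their Central Limit Theorems hold at any polynomial rate slower than $n^{1/8}$. Liu and Liu \cite{LiuLiu} come within a logarithmic factor of $n^{1/8}$ under summable autocorrelations, and Li and Linton \cite{LiLinton} treat a broad class of weakly dependent noise by pre-averaging. These spot estimators subtract a bias computed from the estimated autocovariances or long-run variance of the noise. Under long memory the long-run variance is infinite. We are not aware of a limit theorem for a spot volatility estimator in that case. The fractional noise of \cite{CDL} is a different object, namely a continuous-time process with continuous paths.

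In this paper the noise is a stationary linear process whose spectral density is regularly varying at the origin, with index $-2d\in(-1,1)$. This includes i.i.d.\ noise, short memory, long memory and antipersistence. We make three contributions.

First, we prove a stable Central Limit Theorem for this whole class (Theorem \ref{CLT}). The rate is $\nu^{1/4}$, where $\nu$ is the frequency at which the noise starts to dominate the price. The estimator rests on the observation that stationary noise biases, to first order, only the zero-th Fourier coefficient of the volatility. That coefficient is an integrated quantity and is easier to estimate than a spot value, so it can be given a lower cutting frequency at no asymptotic cost. As a by-product we correct \cite[Theorem 4.1]{MMT}, where the bias of the zero-th coefficient is missing (Corollary \ref{Orig}).

Secondly, we give a fully data-driven version of the estimator, with a feasible Central Limit Theorem (Theorem \ref{Adapt}). It requires no knowledge of the memory or of the size of the noise.

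Finally, we prove a lower bound with the exact constant, valid for all estimators based on the returns (Theorem \ref{Lower}). It is obtained for one-factor volatility models without leverage and with Gaussian noise, and the data-driven estimator attains it.

Several ingredients come from earlier work. The fact that stationary noise does not contribute at non-zero cycle frequencies is a principle of cyclostationary signal processing \cite{Gardner}. The use of two scales to remove a noise bias goes back to \cite{ZMA}, and the bias of the zero-th Fourier coefficient under i.i.d.\ noise was computed in \cite{MS}. Frequencies are weighted by their signal-to-noise ratio in \cite{OSP} and by their Fisher information in \cite{Reiss}. The optimality of the two-sided exponential kernel among smoothing kernels is shown in \cite{FN,FL,FW}. Our pilot estimator of the memory is a variant of the averaged periodogram estimator of \cite{Rob}. The lower bound uses the H\'ajek--Le Cam method with shifts of the Brownian motion that drives the volatility, as is done in \cite{CDG} for integrated quantities without noise.

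Section \ref{Def} presents the model and the estimator. Section \ref{Norm} deals with asymptotic normality, Section \ref{Feas} with the feasible selection of the parameters and Section \ref{Eff} with efficiency. Section \ref{Concl} collects final comments. The proofs are in Appendix A. They rely on deterministic estimates for the noise covariance and for the kernels, which are proved in Appendix B.

\section{A Fourier estimator of spot volatility with three cutting frequencies}
\label{Def}

We work on the time window $[0,2\pi]$ and on a filtered probability space with filtration $(\mathcal F_t)$ satisfying the usual conditions. As in \cite{MMT}, we call $\sigma^2$ the volatility. Our hypotheses on the price are those of that paper, without the moment conditions.

\medskip
(A.I) The log-price satisfies $dp(t)=\sigma(t)\,dW_t+b(t)\,dt$, where $W$ is an $(\mathcal F_t)$-Brownian motion.

\medskip
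(A.II) The volatility satisfies $d\sigma^2(t)=\gamma(t)\,dZ_t+b_v(t)\,dt$, where $Z$ is an $(\mathcal F_t)$-Brownian motion with $d\langle W,Z\rangle_t=\rho\,dt$ for a constant $\rho$.

\medskip
(A.III) The processes $\sigma,b,\gamma,b_v$ are adapted and continuous, and $\sigma,\gamma$ are strictly positive.

\medskip
Let $\Delta:=2\pi/n$ and $t_j:=j\Delta$. We observe
$$
\widetilde p_j:=p(t_j)+\kappa_n\eta_j,\qquad j=0,\dots,n,
$$
where $\eta$ is the noise and $\kappa_n$ is its scale. The classical case is $\kappa_n=1$. The returns are $\delta_j(\widetilde p):=\widetilde p_{j+1}-\widetilde p_j$, and their Fourier coefficients are
$$
c_h:=\frac1{2\pi}\sum_{j=0}^{n-1}e^{-\ii ht_j}\delta_j(\widetilde p),\qquad h\in\Z .
$$
The estimator studied in \cite{MMT} is
\begin{equation}\label{orig}
\widetilde\sigma^2_{nNM}(t):=\sum_{|k|\le M}\Big(1-\frac{|k|}{M+1}\Big)e^{\ii kt}\,\frac{2\pi}{2N+1}\sum_{|h|\le N}c_hc_{k-h}.
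\end{equation}
Its term of index $k=0$ is $Q_n(N)$, where
$$
Q_n(H):=\frac{2\pi}{2H+1}\sum_{|h|\le H}|c_h|^2 .
$$
We give this term its own cutting frequency $L$, and we allow for general even weights $w$ and $\phi$:
\begin{equation}\label{new}
\widehat\sigma^2_{nNML}(t):=Q_n(L)+\sum_{k\ne0}\phi\Big(\frac kM\Big)e^{\ii kt}\;
\frac{2\pi\sum_{|h|<n/2}w(h/N)\,c_hc_{k-h}}{\sum_{|h|<n/2}w(h/N)} .
\end{equation}
Here $N$ and $M$ need not be integers.

\begin{Remark}\label{DF}
We call $w=1_{[-1,1]}$ and $\phi(x)=(1-|x|)_+$ the Dirichlet--Fej\'er weights. With these weights, and with $M+1$ in place of $M$, the estimator (\ref{new}) equals $\widetilde\sigma^2_{nNM}(t)-Q_n(N)+Q_n(L)$. Thus it differs from (\ref{orig}) in one coefficient only.
\end{Remark}

\section{Asymptotic Normality in the presence of dependent noise}
\label{Norm}

We make the following assumption on the noise.

\medskip
(N) We have $\eta_j=\sum_{m\in\Z}\psi_{j-m}\zeta_m$ with $\sum_j\psi_j^2<\infty$. The $\zeta_m$ are i.i.d., independent of $\mathcal F_{2\pi}$, with mean zero, unit variance and finite fourth moment. The spectral density $f(\lambda):=|\sum_j\psi_je^{-\ii j\lambda}|^2$ is bounded on $[\epsilon,\pi]$ for every $\epsilon>0$, and for some $d\in(-1/2,1/2)$
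$$
\lim_{\lambda\downarrow0}f(x\lambda)/f(\lambda)=x^{-2d}\qquad\text{for all }x>0 .
$$
The scale satisfies $0<\kappa_n\le1$ and $n\kappa_n^2\to\infty$.

\medskip
This covers the i.i.d.\ noise of \cite{MMT}, for which $f$ is the constant $\xi=E[\eta_0^2]>0$. It also covers stationary invertible ARMA and ARFIMA noise, and every centred stationary Gaussian noise with such a spectral density. Put
$$
\beta:=2-2d\in(1,3).
$$
The \emph{critical frequency} $\nu=\nu_n$ is defined, up to asymptotic equivalence, by
\begin{equation}\label{nu}
\nu/n\to0,\qquad \kappa_n^2\,\Delta\,\nu^2f(\nu\Delta)\to1 .
\end{equation}
It exists because $\lambda^2f(\lambda)$ is regularly varying with index $\beta>0$ \cite[Theorem 1.5.12]{BGT}. Since $\beta>1$ and $\kappa_n\le1$, it grows at least like a positive power of $n$. If $\kappa_n=1$ and $f(\lambda)\sim\xi\lambda^{-2d}$, then $\nu=(\xi\Delta^{1-2d})^{-1/(2-2d)}$.

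The weights are subject to two conditions.

\medskip
(W.I) $w(x)=\mathsf m([|x|,\infty))$ for a signed measure $\mathsf m$ carried by $(0,\infty)$, with $\int(1+y)^{q+1}|\mathsf m|(dy)\le C_w$ for some $q>\beta$.

\medskip
(W.II) $\phi(x)=\int_\R\mathsf k(u)e^{-\ii xu}du$, where $\phi$ and $\mathsf k$ are real, even and Lipschitz, and almost everywhere
$$
|\phi(x)|+(1+|x|)|\phi'(x)|+|\mathsf k(x)|+|\mathsf k'(x)|\le C_\phi(1+|x|)^{-2}.
$$

Both hold for the Dirichlet--Fej\'er weights, with $\mathsf k(u)=(1-\cos u)/(\pi u^2)$. Since $\beta>1$, both hold also for
\begin{equation}\label{optw}
w^*_\beta(x):=\frac1{(1+|x|^\beta)^2},\qquad \phi^*(x):=\frac1{1+x^2},
\end{equation}
with $\mathsf k(u)=e^{-|u|}/2$.

\begin{Theorem}\label{CLT}
Assume (A.I)--(A.III), (N), (W.I) and (W.II), with $\int w>0$ and $\phi(0)=1$. Let
$$
\frac N\nu\to c\in(0,\infty),\qquad \frac M{\sqrt N}\to a\in(0,\infty],\qquad \frac{M(\log N)^2}N\to0,\qquad L=\lfloor N^{2/3}\rfloor .
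$$
Then, for every $t\in(0,2\pi)$, stably in law,
$$
N^{1/2}M^{-1/2}\big(\widehat\sigma^2_{nNML}(t)-\sigma^2(t)\big)\to\cN(0,V(t)),
$$
where, with integrals over $\R$ and $1/\infty=0$,
\begin{equation}\label{V}
V(t)=2\int\phi^2\;\frac{\int w^2(x)\big(\sigma^2(t)+|cx|^\beta\big)^2dx}{(\int w)^2}
+\frac{\gamma^2(t)}{2\pi a^2}\int\frac{(1-\phi(x))^2}{x^2}\,dx .
\end{equation}
For the Dirichlet--Fej\'er weights,
\begin{equation}\label{VDF}
V(t)=\frac23\Big(\sigma^4(t)+\frac{2c^\beta}{\beta+1}\,\sigma^2(t)+\frac{c^{2\beta}}{2\beta+1}\Big)+\frac2{\pi a^2}\,\gamma^2(t).
\end{equation}
\end{Theorem}

\begin{Remark}{\sl (Convergence rate)}
For $a<\infty$ the rate is $\nu^{1/4}$. If $\kappa_n=1$ and $f(\lambda)\sim\xi\lambda^{-2d}$, this is of order
$$
n^{\frac{1-2d}{8-8d}} .
$$
Long memory slows the convergence down, and antipersistence speeds it up. In particular, $N\asymp n^{1/2}$ and $M\asymp n^{1/4}$ give the rate $n^{1/8}$ as soon as $f$ is bounded, and is continuous and positive at the origin. No modulus of continuity is involved.
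\end{Remark}

\begin{Remark}{\sl (Asymptotic variance)}\label{AV}
Define
\begin{equation}\label{I}
I_\beta(v):=\frac1{4\pi}\int_\R\frac{dx}{(v+|x|^\beta)^2}=\frac{\beta-1}{2\beta^2\sin(\pi/\beta)}\,v^{1/\beta-2},
\qquad
V^*(t):=\frac{\gamma(t)}{2\sqrt{I_\beta(\sigma^2(t))}} .
\end{equation}
Evaluate (\ref{V}) for the weights (\ref{optw}) at $N=\nu\,\sigma^{2/\beta}(t)$ and $M=a'\nu^{1/2}$. The variance that corresponds to the normalization $\nu^{1/4}$ is then
$$
\frac{a'}{4I_\beta(\sigma^2(t))}+\frac{\gamma^2(t)}{4a'} .
$$
Its minimum is $V^*(t)$, reached at $a'=\gamma(t)I_\beta(\sigma^2(t))^{1/2}$. These choices are random and unknown, and Section \ref{Feas} makes them feasible. For i.i.d.\ noise and $\kappa_n=1$ we have $1/(\nu I_2(\sigma^2))=8\sigma^3\sqrt{\xi\Delta}$, which is the known efficiency constant for the integrated volatility \cite{GJ,Reiss}.
\end{Remark}

We can now describe the unmodified estimator.

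\begin{Corollary}\label{Orig}
Assume (A.I)--(A.III) and (N), with $\kappa_n=1$ and i.i.d.\ noise of variance $\xi>0$. Let $Nn^{-1/2}\to c'\in(0,\infty)$ and let $M$ be as in Theorem \ref{CLT}. Then
$$
B_N:=\frac{\xi}{\Delta(2N+1)}\sum_{|h|\le N}|e^{\ii h\Delta}-1|^2\ \longrightarrow\ \frac{2\pi}3\,c'^2\xi ,
$$
and, for $t\in(0,2\pi)$, the sequence $n^{1/4}M^{-1/2}\big(\widetilde\sigma^2_{nNM}(t)-\sigma^2(t)-B_N\big)$ converges stably in law to
$$
\cN\Big(0,\ \frac2{3c'}\sigma^4(t)+\frac{8\pi}9c'\sigma^2(t)\xi+\frac{8\pi^2}{15}c'^3\xi^2+\frac2{\pi a^2c'}\gamma^2(t)\Big).
$$
\end{Corollary}

In particular, under the hypotheses of \cite[Theorem 4.1]{MMT}, the estimator (\ref{orig}) converges to $\sigma^2(t)+2\pi c'^2\xi/3$. That theorem therefore needs the centring $B_N$, as well as different constants in three terms of the variance. This comment concerns the arXiv version of September 2022.

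\section{Feasible selection of the weights and of $N$, $M$ and $L$}
\label{Feas}

As a function of $H$, the quantity $Q_n(H)$ is nearly flat for $1\ll H\ll\nu$ and then increases like $(H/\nu)^\beta/(\beta+1)$. Both $\nu$ and $\beta$ can be read from this curve. Fix $t\in(0,2\pi)$.

\medskip
\noindent\textbf{Adaptive method.}
\begin{enumerate}
\item Let $H_0:=\lceil\log n\rceil$. Let $\widehat H$ be the smallest $H\in\{H_0,2H_0,4H_0,\dots\}$ with $H\le n/8$ and $Q_n(H)\ge2Q_n(H_0)$. Put $\widehat L:=\lfloor\widehat H^{2/3}\rfloor$.

\item With $\widehat B_i:=Q_n(i\widehat H)-Q_n(H_0)$ for $i=1,2$, put
$$
\widehat\beta:=\log_2(\widehat B_2/\widehat B_1),\qquad
\widehat\nu:=\widehat H\,\big((\widehat\beta+1)\widehat B_1\big)^{-1/\widehat\beta}.
$$

\item Let $\overline\sigma^2$ be the estimator (\ref{new}) with Dirichlet--Fej\'er weights and $(N,M,L)=(\widehat H,\widehat H^{1/2},\widehat L)$. With $\delta:=\widehat H^{-1/4}$ and $r:=\lfloor\widehat H^{1/8}\rfloor$, put
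$$
\widehat\gamma^2:=\frac1{r\delta}\sum_{i=1}^r\big(\overline\sigma^2(t+i\delta)-\overline\sigma^2(t+(i-1)\delta)\big)^2 .
$$

\item Let $\widehat\sigma^2_*(t)$ be the estimator (\ref{new}) with weights $w^*_{\widehat\beta}$ and $\phi^*$, with $L=\widehat L$, and with
$$
N=\widehat N:=\widehat\nu\,\big(\overline\sigma^2(t)\big)^{1/\widehat\beta},\qquad
M=\widehat M:=\widehat\gamma\,\big(\widehat\nu\,I_{\widehat\beta}(\overline\sigma^2(t))\big)^{1/2}.
$$
\end{enumerate}
If one of the steps is not well defined, the outputs are given arbitrary values. The proof shows that the probability of this event tends to zero.

\begin{Theorem}\label{Adapt}
Assume (A.I)--(A.III) and (N). Then, for every $t\in(0,2\pi)$, stably in law,
$$
\nu^{1/4}\big(\widehat\sigma^2_*(t)-\sigma^2(t)\big)\to\cN(0,V^*(t)),
\qquad
\frac{(2\widehat M)^{1/2}}{\widehat\gamma}\big(\widehat\sigma^2_*(t)-\sigma^2(t)\big)\to\cN(0,1).
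$$
\end{Theorem}

\begin{Remark}
The same confidence interval is thus asymptotically exact for every noise satisfying (N). It involves neither undersmoothing nor a logarithmic loss. The proof uses only the consistency of the pilot estimators, which is why no second-order condition on $f$ appears.
\end{Remark}

\section{Asymptotic Efficiency}
\label{Eff}

For the lower bound we consider the following submodels.

\medskip
(E) We have $\rho=0$ and $\gamma(s)=\mathsf h(\sigma^2(s))$ for a positive $C^1$ function $\mathsf h$ on $(0,\infty)$. The $\zeta_m$ are Gaussian, and $f$ is bounded away from zero on $[\epsilon,\pi]$ for every $\epsilon>0$.

\medskip
The drifts remain arbitrary. Examples are the exponential Ornstein--Uhlenbeck model and the Heston model under the Feller condition, both without leverage.

\begin{Theorem}\label{Lower}
Assume (A.I)--(A.III), (N) and (E), and let $t\in(0,2\pi)$. For every sequence $T_n$ of measurable functions of the returns $(\delta_j(\widetilde p))_{0\le j<n}$ and every $z>0$,
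$$
\limsup_{n\to\infty}P\big(\nu^{1/4}|T_n-\sigma^2(t)|\le z\big)\le P\big(V^*(t)^{1/2}\,|\mathsf N|\le z\big),
$$
where $\mathsf N$ is standard normal and independent of $V^*(t)$.
\end{Theorem}

\begin{Remark}
The functions $T_n$ may depend on the law of the price and of the noise, and no regularity or unbiasedness is required. By Theorem \ref{Adapt}, the estimator $\widehat\sigma^2_*(t)$ gives equality for every $z$. Hence the rate $\nu^{1/4}$ and the constant $V^*(t)$ are optimal in each model satisfying (E), and ignorance of the noise spectrum has no asymptotic cost. We do not claim optimality in a given model with leverage or with non-Gaussian noise, although Theorems \ref{CLT} and \ref{Adapt} hold there.
\end{Remark}

\section{Conclusions}
\label{Concl}

Once its zero-th coefficient has a separate cutting frequency, the Fourier spot volatility estimator is asymptotically normal for noise with any memory parameter in $(-1/2,1/2)$. A data-driven version attains the optimal rate and the efficiency bound of Theorem \ref{Lower}. The stationarity of the noise is essential to the construction. Time-varying or endogenous noise, jumps and irregular sampling, which are allowed in some of the short-memory results quoted in the Introduction, are not covered. Our results are asymptotic, and we have not studied the finite-sample behaviour of the method.

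\section{Appendix A}

\subsection{Notation and basic decomposition}
\label{Not}

In Subsections \ref{Not}--\ref{PAdapt} we use two standard reductions. By stopping \cite[Section 4.4.1]{JP}, we assume that $\sigma,1/\sigma,b,\gamma,b_v$ are bounded and a.s.\ continuous at $t$. The conclusions are needed only on the event where no stopping occurs. By Girsanov's theorem we also assume that $b=0$. Indeed, the change of measure keeps $b_v$ bounded, leaves the law and the independence of the noise unchanged, and preserves stable convergence and convergence in probability.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert--Schmidt norm and $\|\cdot\|_\op$ for the operator norm. The distance from $x$ to $n\Z$ is $\langle x\rangle$. The frequencies $h,l$ run over $\Z/n\Z$ and are represented in $(-n/2,n/2]$. The unitary Fourier transform of a vector $x$ is $\hat x_h:=n^{-1/2}\sum_{j=0}^{n-1}x_je^{-\ii ht_j}$, and $\widehat\bA_{hl}$ are the entries of a matrix $\bA$ in these coordinates. A \emph{multiplier} is a matrix which is diagonal in these coordinates.

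Decreasing $q$ if necessary, fix $1<\beta_-<\beta<\beta_+<q<3$, and put
$$
\omega(x):=|x/\nu|^{\beta_-}+|x/\nu|^{\beta_+},\qquad G_h:=(1+\langle h\rangle/\nu)^q .
$$
Note that $G_{h+l}\le G_hG_l$. Let $\bG$ be the multiplier $(G_h)$ and let $\|\bA\|_G:=\|\bG^{1/2}\bA\bG^{1/2}\|$. For $R\ge2$, let $\Pi$ be the orthogonal projection on the band of frequencies
$$
\mathcal B_R:=\{h:\ \nu/R\le|h|\le R\nu\}.
$$

Let $w,\phi$ satisfy (W.I) and (W.II), with no normalization, and let $2\le M\le\nu$. Put
$$
w_h:=\nu^{-1}w(h/\nu)1_{\{|h|<n/2\}},\qquad \bar w:=\sum_hw_h,\qquad \phi_k:=\phi(k/M),\qquad
K(s):=\frac1{2\pi}\sum_{k\in\Z}\phi_ke^{\ii k(t-s)} .
$$
Then $\bar w\to\int w$. Let $\bK:={\rm diag}(K(t_j))$, let $\bD$ be the multiplier $(2\pi w_h)$, and put
$$
\bA:=\tfrac12(\bK\bD+\bD\bK),\qquad \bA_R:=\Pi\bA\Pi .
$$
These matrices are real and symmetric, with $\bD_{jj}=\Delta\bar w$ and $\bA_{jj}=\Delta\bar wK(t_j)$. All inequalities are stated for large $n$. Their constants $C$ depend on the weights only through $q,C_w,C_\phi$, and are uniform for $t$ in compact subsets of $(0,2\pi)$. Constants $C_R$ may also depend on $R$.

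Let $\by$ and $\bp$ have the entries $\Delta^{-1/2}\delta_j(\widetilde p)$ and $\Delta^{-1/2}(p(t_{j+1})-p(t_j))$. Then $\hat y_h=\sqrt{2\pi}\,c_h$, and
\begin{equation}\label{form}
\by^\top\bA\by=\sum_{k\in\Z}\phi_ke^{\ii kt}\sum_hw_h\hat y_h\hat y_{k-h},
\qquad
\frac1{2\pi}\by^\top\bD\by=\sum_hw_h|\hat y_h|^2 .
\end{equation}
To isolate the end effect, let $\beps$ have the entries $\kappa_n\Delta^{-1/2}(\eta_{j+1}-\eta_j)$ \emph{with $\eta_n$ replaced by $\eta_0$}. Then
$$
\by=\bp+\beps+J\bio,\qquad J:=\kappa_n(\eta_n-\eta_0),\qquad \bio:=\Delta^{-1/2}(0,\dots,0,1)^\top .
$$
We write $\beps=\bB\zeta=\sum_m\bb_m\zeta_m$, and $\Gamma:=\bB\bB^\top$ is the covariance matrix of $\beps$. Finally, put
$$
v_j:=\frac1\Delta\int_{t_j}^{t_{j+1}}\sigma^2(s)\,ds,\qquad
\Upsilon:=\frac1{2\pi}\Big(\int_0^{2\pi}\sigma^2(s)\,ds+J^2\Big).
$$

For a real symmetric matrix $\bC$, let $\mathsf c(s,r):=\bC_{ij}/\Delta$ on $[t_i,t_{i+1})\times[t_j,t_{j+1})$, so that $\iint\mathsf c^2=\|\bC\|^2$. It\^o's formula gives
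\begin{equation}\label{dec}
\by^\top\bC\by=\sum_j\bC_{jj}v_j+\tr(\bC\Gamma)+\cQ(\bC)+2J(\bC\bio)^\top(\bp+\beps)+\frac{J^2}\Delta\bC_{n-1,n-1},
\end{equation}
where
$$
\cQ(\bC):=2\int_0^{2\pi}\!\!\int_0^s\mathsf c(s,r)\,dp(r)\,dp(s)+2\,\bp^\top\bC\beps+\big(\beps^\top\bC\beps-\tr(\bC\Gamma)\big).
$$
The three terms of $\cQ(\bC)$ have second moments at most $C\|\bC\|^2$, $C\tr(\bC\Gamma\bC)$ and $C\|\bB^\top\bC\bB\|^2=C\tr(\bC\Gamma\bC\Gamma)$, respectively. By Lemma \ref{Cov}(i) we have $\Gamma\le C\bG$. Since also $E[J^2]\le C$,
\begin{equation}\label{mom}
E[\cQ(\bC)^2]\le C\|\bC\|_G^2,\qquad E\big|J(\bC\bio)^\top(\bp+\beps)\big|\le C\,|\bG^{1/2}\bC\bio| .
\end{equation}

\begin{Lemma}\label{Zero}
Let $B_H:=(2H+1)^{-1}\sum_{|h|\le H}\widehat\Gamma_{hh}$. For integers $1\le H\le R\nu$,
$$
E|Q_n(H)-\Upsilon-B_H|\le C_RH^{-1/2},\qquad 0\le B_H\le C_RH/\nu .
$$
If $H\asymp\nu$, then $B_H=(H/\nu)^\beta/(\beta+1)+o(1)$. If $L\asymp\nu^{2/3}$, then $E|Q_n(L)-\Upsilon|\le C\nu^{-1/3}$.
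\end{Lemma}

\begin{proof}
Apply (\ref{dec}) and (\ref{mom}) to the multiplier $\bC$ with eigenvalues $1_{\{|h|\le H\}}/(2H+1)$. Its diagonal entries equal $\Delta/(2\pi)$, and both $\|\bC\|_G$ and $|\bG^{1/2}\bC\bio|$ are at most $C_RH^{-1/2}$. This gives the first bound. Lemma \ref{Cov}(i) gives $B_H\le C\omega(H)\le C_RH/\nu$. The expansion of $B_H$ follows from Lemma \ref{Cov}(ii) on an arbitrarily wide band, with Lemma \ref{Cov}(i) for the frequencies below the band. The last claim follows from the first two.
\end{proof}

The main term of the estimation error is
$$
\cE(w,\phi):=\by^\top\bA\by-\frac{\phi(0)}{2\pi}\,\by^\top\bD\by-\bar w\,\phi(0)\big(\sigma^2(t)-\Upsilon\big).
$$
It is bilinear in $(w,\phi)$. By (\ref{form}), if $\phi(0)=1$, the estimator (\ref{new}) with $N=\nu$ satisfies
\begin{equation}\label{err}
\widehat\sigma^2_{n\nu ML}(t)-\sigma^2(t)=\cE(w,\phi)/\bar w+Q_n(L)-\Upsilon .
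\end{equation}
Other values of $N$ are obtained by rescaling the argument of $w$.

Put $\ell_M(s):=\int_s^{2\pi}K$ for $s>t$ and $\ell_M(s):=-\int_0^sK$ for $s\le t$. By (\ref{Kt}) below,
\begin{equation}\label{ell}
\ell_M(s)=\ell(M(s-t))+O(1/M)\quad(s\ne t),\qquad \ell(x):={\rm sgn}(x)\int_{|x|}^\infty\mathsf k,\qquad |\ell(x)|\le\frac C{1+|x|}.
\end{equation}

\begin{Lemma}\label{Exp}
We have
$$
E\Big|\cE(w,\phi)-\bar w\int_0^{2\pi}\ell_M\gamma\,dZ-\cQ(\bA)\Big|\le C\Big(\frac1{\sqrt\nu}+\frac{\log M}M+\frac{M\log\nu}\nu\Big).
$$
If $M\asymp\nu^{1/2}$, then $E|\cE(w,\phi)|\le C\nu^{-1/4}$.
\end{Lemma}

\begin{proof}
Apply (\ref{dec}) to $\bA$ and to $\bD$, and consider the five terms in turn.

By (\ref{Kt}), $\sum_j\bA_{jj}v_j=\bar w\int K\sigma^2+O(M\Delta)$. Integration by parts gives
$$
\int_0^{2\pi}K\sigma^2=\phi(0)\sigma^2(t)+\int_0^{2\pi}\ell_M\,d\sigma^2 ,
$$
and the drift $b_v$ contributes $O(\log M/M)$ by (\ref{ell}). The first and the last term of (\ref{dec}) for $\bD/(2\pi)$ add up to $\bar w\Upsilon$. The last term for $\bA$ is $\bar wJ^2K(t_{n-1})$, and $|K(t_{n-1})|\le C/M$.

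The two traces cancel up to $O(M\log\nu/\nu)$ by Lemma \ref{Bias}. The terms which are linear in $J$ are $O(\nu^{-1/2})$ in $L^1$ by (\ref{mom}) and Lemma \ref{End}. So is $\cQ(\bD)$, by Lemma \ref{Mat}(i). This proves the first claim. The second follows from $\int\ell_M^2\le C/M$ and $\|\bA\|_G^2\le CM/\nu$.
\end{proof}

\subsection{Proofs of Theorem \ref{CLT} and Corollary \ref{Orig}}

The sequence $N/c$ also satisfies (\ref{nu}), so we may assume that $N=c\nu$. Replacing $w$ by $w(\cdot/c)$, a change of variables in (\ref{V}) reduces the theorem to the case $N=\nu$. The remainder in Lemma \ref{Exp} and the term $Q_n(L)-\Upsilon$ are $o_P((M/\nu)^{1/2})$. By (\ref{err}), it remains to study
$$
(\nu/M)^{1/2}\Big(\bar w\int\ell_M\gamma\,dZ+\cQ(\bA)\Big).
$$
By (\ref{mom}) and Lemma \ref{Mat}(i), we may replace $\bA$ by $\bA_R$, provided that we let $R\to\infty$ at the end.

\medskip
\emph{Step 1: freezing the coefficients.} Let $\bz$ have the entries $\Delta^{-1/2}(W_{t_{j+1}}-W_{t_j})$, and put
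$$
U_0:=\sqrt M\int\ell_M\,dZ,\qquad
(U_1,U_2,U_3):=\sqrt{\frac\nu M}\,\Big(\bz^\top\bA_R\bz-\tr\bA_R,\ \ \bz^\top\bA_R\beps,\ \ \beps^\top\bA_R\beps-\tr(\bA_R\Gamma)\Big).
$$
We claim that
\begin{equation}\label{freeze}
\sqrt M\int\ell_M\gamma\,dZ=\gamma(t)U_0+o_P(1),\qquad
\sqrt{\frac\nu M}\,\cQ(\bA_R)=\sigma^2(t)U_1+2\sigma(t)U_2+U_3+o_P(1).
\end{equation}
Let $t':=t-M^{-1/2}$ and $\mathcal J:=[t',t+M^{-1/2}]$. Let $\mathsf a$ be the step function associated with $\bA_R$. By Lemma \ref{Mat}(ii), $\iint\mathsf a^2=O(M/\nu)$, and the part of this integral where $s\notin\mathcal J$ is $o(M/\nu)$.

Compute either of the first two terms of $\cQ(\bA_R)$ with $dp=\sigma_1dW$ and with $dp=\sigma_2dW$, where $\sigma_1,\sigma_2$ are bounded and adapted. The difference of the two results has second moment at most
$$
C_R\iint\mathsf a^2(s,r)\,\|\sigma_1(s)-\sigma_2(s)\|_{L^4}^2\,dr\,ds .
$$
For the double integral this follows from the Cauchy--Schwarz and Burkholder inequalities and the symmetry of $\mathsf a$. For the mixed term it follows by conditioning on the noise, since $\|\Pi\Gamma\Pi\|_\op\le C_R$. This bound is $o(M/\nu)$ for the pair $(\sigma,\sigma(t')1_{\mathcal J})$ and for the pair $(1,1_{\mathcal J})$. The factor $\sigma(t')$ can be taken out of the integrals over $\mathcal J$, and it tends to $\sigma(t)$. This proves the second part of (\ref{freeze}). The first part follows in the same way from the It\^o isometry and (\ref{ell}).

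\medskip
\emph{Step 2: joint normality.} For $i=0,1,2$ put
\begin{equation}\label{tau}
\tau_i:=\int\phi^2\,\int_{1/R\le|x|\le R}w^2(x)|x|^{i\beta}dx .
\end{equation}
We show that $(U_0,U_1,U_2,U_3)$ converges to a centred Gaussian vector with independent components of variances $\int\ell^2$, $2\tau_0$, $\tau_1$, $2\tau_2$.

A combination $a_1U_1+a_2U_2+a_3U_3$ is a centred quadratic form in the independent variables $(\bz,\zeta)$, with the matrix
$$
\bC=\sqrt{\frac\nu M}\begin{pmatrix}a_1\bA_R&\frac12a_2\bA_R\bB\\[2pt] \frac12a_2\bB^\top\bA_R&a_3\bB^\top\bA_R\bB\end{pmatrix}.
$$
By Lemma \ref{Mat}(ii)--(iv) and $\|\Pi\bB\|_\op\le C_R$,
$$
\|\bC\|_\op\to0,\qquad 2\|\bC\|^2\to2a_1^2\tau_0+a_2^2\tau_1+2a_3^2\tau_2,
$$
and the squared diagonal entries of the lower right block have a vanishing sum. Deleting these diagonal entries changes the form by $o(1)$ in $L^2$, whether the $\zeta_m$ are Gaussian or not.

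After the deletion, the form is affine in each $\zeta_m$. The coefficient of $\zeta_m$ is a linear form in the other variables. Its $L^3$ norm is at most $Cr_m$, where $r_m\le\|\bC\|_\op$ is the norm of the corresponding row of $\bC$. Replace the $\zeta_m$ one at a time by standard normal variables. By Taylor's formula (Lindeberg's method), the value $E\exp(\ii\sum_{i=0}^3a_iU_i)$ changes in total by at most
$$
o(1)+C\sum_mr_m^3\le o(1)+C\|\bC\|_\op\|\bC\|^2\to0 .
$$
Hence we may take $\zeta$ Gaussian.

Since $\rho$ is constant, $(U_0,\bz,\zeta)$ is then jointly Gaussian. Diagonalizing $\bC$, we get
$$
\sum_{i=0}^3a_iU_i=\sum_j\big(\lambda_j(\mathsf N_j^2-1)+\mu_j\mathsf N_j\big),
$$
with independent standard normal $\mathsf N_j$. Here $\max_j|\lambda_j|\to0$, $\sum\lambda_j^2=\|\bC\|^2$, and $\sum\mu_j^2=a_0^2M\int\ell_M^2\to a_0^2\int\ell^2$. The characteristic function of this sum at $1$ is
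$$
\prod_j\frac{e^{-\ii\lambda_j}}{\sqrt{1-2\ii\lambda_j}}\exp\Big(-\frac{\mu_j^2}{2(1-2\ii\lambda_j)}\Big)
=\exp\Big(-\sum_j\lambda_j^2-\frac12\sum_j\mu_j^2\Big)+o(1).
$$
This proves the claim.

\medskip
\emph{Step 3: stability.} Step 2 still applies if we add to $a_0U_0$ a fixed linear combination of values of $W$ and $Z$. Its covariance with $U_0$ tends to zero by (\ref{ell}). Moreover, deleting finitely many fixed $\zeta_m$ from the quadratic form changes it by $O(\|\bC\|_\op)$ in $L^2$. Thus $(U_0,\dots,U_3)$ is asymptotically independent of every finite set of values of $(W,Z,\zeta)$. By density in $L^1$, it converges stably with respect to the $\sigma$-field generated by $(W,Z,\zeta)$, with an independent limit. As it is measurable with respect to this $\sigma$-field, conditioning extends the convergence to the whole probability space.

Together with (\ref{freeze}), this gives a mixed normal limit with variance
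$$
\Big(\int w\Big)^2a^{-2}\gamma^2(t)\int\ell^2+2\big(\sigma^4(t)\tau_0+2\sigma^2(t)\tau_1+\tau_2\big).
$$
The Fourier transform of $\ell$ is $(1-\phi(x))/(\ii x)$. We use Plancherel's identity, let $R\to\infty$ and divide by $(\int w)^2$, which yields (\ref{V}). For the Fej\'er weights $\int\phi^2=2/3$ and $\int(1-\phi)^2x^{-2}dx=4$, which yields (\ref{VDF}). \qed

\medskip
\noindent\emph{Proof of Corollary \ref{Orig}.} For i.i.d.\ noise, $\widehat\Gamma_{hh}=\xi|e^{\ii h\Delta}-1|^2/\Delta$, so the two definitions of $B_N$ agree. We have $\beta=2$ and $N^2/\nu^2\to c^2:=2\pi\xi c'^2$. By Lemma \ref{Zero}, $Q_n(N)-Q_n(L)=B_N+O_P(\nu^{-1/3})$ and $B_N\to c^2/3$. The result follows from Remark \ref{DF} and from (\ref{VDF}) divided by $c'$. \qed

\subsection{Proof of Theorem \ref{Adapt}}
\label{PAdapt}

\emph{Step 1: the pilot estimators.} The sequence $\Upsilon$ is tight and bounded away from zero. For $0<\epsilon<1$, Lemma \ref{Zero} gives
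$$
\sum_{H=2^jH_0\le\epsilon\nu}E|Q_n(H)-\Upsilon|\le C(H_0^{-1/2}+\epsilon).
$$
Hence $\limsup_nP(\widehat H\le\epsilon\nu)\le C\epsilon$. Next, $Q_n(H_0)=\Upsilon+o_P(1)$, while $Q_n(H)\ge R^\beta/4-o_P(1)$ at the grid point $H\in[R\nu,2R\nu)$. So the probability that $\widehat H$ exists and is at most $2R\nu$ has a lower limit which tends to one as $R\to\infty$.

Therefore, outside an event of arbitrarily small probability, $\widehat H$ equals one of finitely many deterministic sequences $H\asymp\nu$. In this step we may thus treat $\widehat H$ as such a sequence. Lemma \ref{Zero} gives $\widehat B_i=(i\widehat H/\nu)^\beta/(\beta+1)+o_P(1)$. It follows that, in probability,
$$
\widehat\beta\to\beta,\qquad \widehat\nu/\nu\to1,\qquad \nu^{1/4}\big(Q_n(\widehat L)-\Upsilon\big)\to0 .
$$
By (\ref{err}) and Lemmas \ref{Zero} and \ref{Exp}, $E|\overline\sigma^2(s)-\sigma^2(s)|\le C\nu^{-1/4}$ uniformly for $s$ near $t$. Define $\check\gamma$ like $\widehat\gamma$, with $\sigma^2$ in place of $\overline\sigma^2$. The triangle inequality gives
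$$
|\widehat\gamma-\check\gamma|\le\frac2{\sqrt{r\delta}}\sum_{i=0}^r|\overline\sigma^2(t+i\delta)-\sigma^2(t+i\delta)|
=O_P\big((r/\delta)^{1/2}\nu^{-1/4}\big)=O_P(\nu^{-1/16}).
$$
By It\^o's formula, $\check\gamma^2=(r\delta)^{-1}\int_t^{t+r\delta}\gamma^2(s)ds+O_P(r^{-1/2}+\delta^{1/2})$. Since $r\to\infty$ and $r\delta\to0$, we obtain $\widehat\gamma\to\gamma(t)$. Altogether, in probability,
$$
\widehat\vartheta:=\big(\widehat N/\nu,\ \widehat\beta,\ \widehat M/\nu^{1/2}\big)\ \longrightarrow\
\vartheta^*:=\big(\sigma^{2/\beta}(t),\ \beta,\ \gamma(t)I_\beta(\sigma^2(t))^{1/2}\big).
$$

\medskip
\emph{Step 2: substitution of the estimated parameters.} Take $M=\nu^{1/2}$. For $\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)$ put
$$
w_\vartheta:=w^*_{\vartheta_2}(\cdot/\vartheta_1),\qquad \phi_\vartheta:=\phi^*(\cdot/\vartheta_3),\qquad F_n(\vartheta):=\nu^{1/4}\cE(w_\vartheta,\phi_\vartheta).
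$$
By (\ref{err}) and Step 1,
$$
\nu^{1/4}\big(\widehat\sigma^2_*(t)-\sigma^2(t)\big)=\frac{F_n(\widehat\vartheta)}{\int w_{\vartheta^*}+o_P(1)}+o_P(1).
$$
Since $\beta>1$, we can choose $q\in(\beta,3)$ and $\epsilon>0$ with $2(\beta-\epsilon)>q+1$. Consider the box
$$
\mathcal T:=[1/R,R]\times[\beta-\epsilon,\beta+\epsilon]\times[1/R,R].
$$
As $R$ is arbitrary, we may work on the event that $\vartheta^*$ is interior to $\mathcal T$.

Each partial derivative in $\vartheta$ of $w_\vartheta$ satisfies (W.I) uniformly on $\mathcal T$, because its $x$-derivative is bounded by $(1+|x|)^{-2(\beta-\epsilon)-1}$ times a constant multiple of a power of $\log(2+|x|)$. Each partial derivative in $\vartheta$ of $\phi_\vartheta$ satisfies (W.II) uniformly on $\mathcal T$. It is a rational function of order $x^{-2}$, and its kernel is a polynomial in $|u|$ times $e^{-\vartheta_3|u|}$. Bilinearity and Lemma \ref{Exp} then give $\sup_{\mathcal T}E|\partial^\alpha F_n|\le C_{\alpha,R}$ for every multi-index $\alpha$.

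For smooth $F$ on a box, the fundamental theorem of calculus in each variable gives
$$
\sup_{\mathcal T}|F|\le C\sum_{\alpha\in\{0,1\}^3}\int_{\mathcal T}|\partial^\alpha F| .
$$
Applying this to the components of $\nabla F_n$, we get $\sup_{\mathcal T}|\nabla F_n|=O_P(1)$. Hence $F_n(\widehat\vartheta)=F_n(\vartheta^*)+o_P(1)$.

Now round $\vartheta^*$ to a finite grid of mesh $\epsilon'$ in $\mathcal T$. This changes $F_n(\vartheta^*)$ by $\epsilon'O_P(1)$. At each grid point Theorem \ref{CLT} applies. As the convergence is stable, it can be restricted to the event on which that point is selected. Letting $\epsilon'\to0$, we obtain a stable mixed normal limit whose variance is (\ref{V}) evaluated at $\vartheta^*$. By Remark \ref{AV} this is $V^*(t)$. The studentized statement follows, because $\nu^{1/2}\widehat\gamma^2/(2\widehat M)\to V^*(t)$ in probability. \qed

\subsection{Proof of Theorem \ref{Lower}}

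\emph{Step 1: a reference model.} Let $\Xi(v):=\int_1^vdu/\mathsf h(u)$, $X:=\Xi(\sigma^2)$ and $W':=W+\int_0^\cdot b/\sigma$. By It\^o's formula and $\rho=0$, the pair $(X,W')$ is a planar Brownian motion with a continuous adapted drift. By Girsanov's theorem and localization, its law is absolutely continuous with respect to that of a planar Brownian motion with the same initial law.

Fix $k>1$. Let $\Phi$ be a positive $C^2$ function on $\R$ which equals $\Xi^{-1}$ on $\Xi([1/k,k])$ and whose derivative has compact support. On the event $\Omega_k:=\{1/k\le\sigma^2\le k\text{ on }[0,2\pi]\}$ we have $\sigma^2=\Phi(X)$, $\gamma=\Phi'(X)$ and $dp=\Phi(X)^{1/2}dW'$. Moreover $P(\Omega_k)\to1$.

From now on, therefore, $X$ and $W'$ are independent Brownian motions, $\sigma^2=\Phi(X)$ and $dp=\sigma\,dW'$. Write
$$
v:=\Phi(X_t),\qquad\gamma:=\Phi'(X_t),\qquad I:=I_\beta(v),\qquad \mathcal U_n:=\nu^{1/4}(T_n-v),\qquad \Psi_z(s):=P(\sqrt s\,|\mathsf N|\le z).
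$$
It suffices to prove that, for every integrable $Y\ge0$ which is a function of $(X,W')$,
\begin{equation}\label{goal}
\limsup_nE\big[Y1_{\{|\mathcal U_n|\le z\}}\big]\le E\Big[Y\,\Psi_z\Big(\frac{|\gamma|}{2\sqrt I}\Big)\Big].
\end{equation}
Indeed, we then take for $Y$ the density of the original law multiplied by $1_{\Omega_k}$, and let $k\to\infty$.

We enlarge the data to a sequence $\by=(y_j)_{j\in\Z}$. For $j\notin\{0,\dots,n-1\}$, let $y_j$ be $\kappa_n\Delta^{-1/2}(\eta_{j+1}-\eta_j)$ plus an independent standard normal variable, and put $v_j:=1$. Given $X$, the sequence $\by$ is centred Gaussian with covariance operator
$$
\Sigma_X=\bV+\mathbf T\quad\text{on }\ell^2(\Z),\qquad \bV:={\rm diag}(v_j).
$$
Here $\mathbf T$ is the convolution operator whose symbol at $\lambda=x\Delta$ is
$$
g_n(x):=\kappa_n^2\Delta^{-1}|e^{\ii x\Delta}-1|^2f(x\Delta),\qquad|x|\le n/2 .
$$
For each $n$ the operator $\Sigma_X$ is bounded, and $\|\Sigma_X^{-1}\|_\op\le C$.

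Fix a compactly supported $u\in C^1(\R)$ with $u(0)=1$, and put
$$
u_n(s):=\nu^{-1/4}u\big(\nu^{1/2}(s-t)\big),\qquad\bU:={\rm diag}(u_n(t_j)),\qquad \mathcal I:=\int u'^2+\gamma^2I\int u^2 .
$$

\medskip
\emph{Step 2: the information.} Fix the path $X$. The operator $\Sigma_0^{-1}:=(v+\mathbf T)^{-1}$ is the convolution with
$$
\varrho_j=\frac{\Delta\nu}{2\pi}\int\varphi_n(x)e^{\ii\nu t_jx}dx,\qquad \varphi_n(x):=\frac{1_{\{|\nu x|\le n/2\}}}{v+g_n(\nu x)} .
$$
By (\ref{nu}), $g_n(\nu x)\to|x|^\beta$. By (E) and Potter's bounds (see Appendix B), $g_n(\nu x)\ge|x|^{\beta_-}/C$ for $1\le|x|\le n/(2\nu)$. Hence $\varphi_n\to(v+|x|^\beta)^{-1}$ in $L^2$. This implies
\begin{equation}\label{rho}
\sum_j\varrho_j^2\sim2\Delta\nu I,\qquad\sum_{|t_j|>\nu^{-3/4}}\varrho_j^2=o(\Delta\nu).
\end{equation}
The first relation is Parseval's identity. By the same identity, it suffices to check the second with $\varphi_n$ replaced by a fixed smooth function of compact support. In that case $|\varrho_j|\le C\Delta\nu/(1+\nu|t_j|)$, and the relation follows.

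Let $\mathbf 1_j$ be the $j$-th coordinate vector. We have
$$
(\Sigma_X^{-1}-\Sigma_0^{-1})\mathbf 1_j=\Sigma_X^{-1}(v-\bV)\varrho_{\cdot-j}.
$$
The function $\sigma^2$ is bounded and continuous at $t$. So, by (\ref{rho}), this vector has squared norm $o(\Delta\nu)$, uniformly for $|t_j-t|\le C\nu^{-1/2}$. There are $O(\nu^{-1/2}/\Delta)$ such indices. Consequently, for a diagonal operator $\mathbf R$ supported on them,
\begin{equation}\label{loc}
\|\Sigma_X^{-1}\mathbf R\|=O(\nu^{1/4})\|\mathbf R\|_\op,\qquad
\|(\Sigma_X^{-1}-\Sigma_0^{-1})\mathbf R\|=o(\nu^{1/4})\|\mathbf R\|_\op .
\end{equation}
Furthermore, $\Delta\nu\sum_ju_n(t_j)u_n(t_{j+l})$ is bounded, and it tends to $\int u^2$ uniformly for $|t_l|\le\nu^{-3/4}$. With (\ref{rho}) and (\ref{loc}) this gives
\begin{equation}\label{info}
\tr\big((\Sigma_X^{-1}\bU)^2\big)=\sum_{j,l}u_n(t_j)u_n(t_{j+l})\varrho_l^2+o(1)\ \longrightarrow\ 2I\int u^2 .
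\end{equation}

\medskip
\emph{Step 3: the likelihood ratio.} For $\theta\in\R$, the law of $(X-\theta u_n,\by)$ has the following density with respect to the law of $(X,\by)$:
$$
\Lambda_\theta:=\exp\Big(-\theta\int u_n'\,dX-\frac{\theta^2}2\int u'^2\Big)\;\frac{d\cN(0,\Sigma_{X+\theta u_n})}{d\cN(0,\Sigma_X)}(\by).
$$
The two Gaussian laws are equivalent, since their covariances are boundedly invertible and differ by an operator of finite rank. Thus, for bounded measurable $\mathsf F$,
\begin{equation}\label{shift}
E[\mathsf F(X,\by)]=E[\Lambda_\theta\,\mathsf F(X+\theta u_n,\by)].
\end{equation}

We have $\Sigma_{X+\theta u_n}-\Sigma_X=\theta\gamma\bU+\mathbf R$, where $\mathbf R$ is as in (\ref{loc}) and $\|\mathbf R\|_\op=o(\nu^{-1/4})$. Let $\lambda_j$ be the eigenvalues of $\Sigma_X^{-1/2}(\theta\gamma\bU+\mathbf R)\Sigma_X^{-1/2}$. Then $\max|\lambda_j|\to0$, and $\sum\lambda_j^2\to2\theta^2\gamma^2I\int u^2$ by (\ref{loc}) and (\ref{info}). Given $X$, the logarithm of the Gaussian density ratio is
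$$
\frac12\sum_j\Big(\frac{\lambda_j\mathsf N_j^2}{1+\lambda_j}-\log(1+\lambda_j)\Big)=\frac12\sum_j\lambda_j(\mathsf N_j^2-1)-\frac14\sum_j\lambda_j^2+o_P(1),
$$
with independent standard normal $\mathsf N_j$. The first term on the right is a centred quadratic form in $\by$, and it depends linearly on $\theta\gamma\bU+\mathbf R$. The part due to $\mathbf R$ is $o_P(1)$ by (\ref{loc}). The remaining part is $\theta\mathcal S_n'$, where, given $X$, the variable $\mathcal S_n'$ converges in law to $\cN(0,\gamma^2I\int u^2)$.

Put $\mathcal S_n:=\mathcal S_n'-\int u_n'dX$. The last integral has the law $\cN(0,\int u'^2)$. It is independent of the past of $X$ before the support of $u_n$, and hence asymptotically independent of $X_t$. We conclude that $(\mathcal S_n,\mathcal I)\to(\mathcal I^{1/2}\mathsf N,\mathcal I)$ in law, with $\mathsf N$ independent of $\mathcal I$, and that
$$
\Lambda_\theta-\Lambda_\theta^0\to0\ \text{ in probability},\qquad\Lambda^0_\theta:=\exp(\theta\mathcal S_n-\theta^2\mathcal I/2).
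$$
The variables $\Lambda_\theta\ge0$ and their limit in law all have mean one. So, for each $\theta$, the sequence $\Lambda_\theta$ is uniformly integrable.

\medskip
\emph{Step 4: conclusion.} First let $Y\ge0$ be a bounded Lipschitz function of finitely many values of $X$ and of $p-p(0)$. The autocovariances of $\eta$ tend to zero. Hence $p(s)-p(0)$ is consistently estimated by a difference of two averages of $\lfloor\sqrt n\rfloor$ consecutive prices, which is a function of $\by$. Substituting these estimates, we obtain bounded variables $Y_n=Y_n(X,\by)\ge0$ with $Y_n\to Y$ in $L^1$. They change by $O(\nu^{-1/4})$, uniformly, when $X$ is shifted by $\theta u_n$.

Fix $z'>z$ and $\varsigma>0$, and put $\Psi:=\Psi_{z'}\big(\gamma^2/(\mathcal I+\varsigma^{-2})\big)$. This is a uniformly continuous function of $X_t$. Also $\nu^{1/4}(\Phi(X_t+\theta\nu^{-1/4})-v)\to\theta\gamma$ uniformly. So (\ref{shift}) gives, for each $\theta$,
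$$
E\big[Y_n\big(1_{\{|\mathcal U_n|\le z\}}-\Psi\big)\big]\le E\big[\Lambda_\theta Y_n\big(1_{\{|\mathcal U_n-\theta\gamma|\le z'\}}-\Psi\big)\big]+o(1).
$$
Both expectations are bounded, so we can integrate this inequality with respect to $\varpi:=\cN(0,\varsigma^2)$.

We split the right-hand side according to whether $|\mathcal S_n|\le R$. By uniform integrability and dominated convergence, the upper limit of the part where $|\mathcal S_n|>R$ tends to zero as $R\to\infty$. On $\{|\mathcal S_n|\le R\}$ we may replace $\Lambda_\theta$ by $\Lambda_\theta^0$, because $E[|\Lambda_\theta-\Lambda^0_\theta|1_{\{|\mathcal S_n|\le R\}}]$ tends to zero and is at most $1+e^{R|\theta|}$. Now $\Lambda^0_\theta\varpi(d\theta)$ is a multiple of a normal law with variance $(\mathcal I+\varsigma^{-2})^{-1}$. Among intervals of a given length, a normal law gives the largest mass to the one centred at its mean. Hence
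$$
\int\Lambda_\theta^0\big(1_{\{|\mathcal U_n-\theta\gamma|\le z'\}}-\Psi\big)\varpi(d\theta)\le0 .
$$
Letting $n\to\infty$, $R\to\infty$, $\varsigma\to\infty$ and $z'\downarrow z$, in this order, we obtain
$$
\limsup_nE\big[Y1_{\{|\mathcal U_n|\le z\}}\big]\le E\big[Y\,\Psi_z(\gamma^2/\mathcal I)\big].
$$
The pairs $(X,p-p(0))$ and $(X,W')$ generate the same $\sigma$-field. By density, the inequality extends to all $Y$ allowed in (\ref{goal}).

Finally, let $(u_i)$ be a sequence of admissible functions $u$ which is dense in $\{u\in H^1(\R):u(0)=1\}$, and let $\mathcal I_i$ be the corresponding values of $\mathcal I$. Split $Y$ according to which of $\mathcal I_1,\dots,\mathcal I_m$ is the smallest, apply the inequality to each piece, and let $m\to\infty$. This replaces $\mathcal I$ by $\inf_i\mathcal I_i$. For $\gamma\ne0$, the function $u(s)=\exp(-|\gamma|\sqrt I\,|s|)$ shows that $\inf_i\mathcal I_i\le2|\gamma|\sqrt I$. Since $\Psi_z$ is decreasing, (\ref{goal}) follows. \qed

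\section{Appendix B}

This Appendix contains the deterministic estimates used above. The notation is that of Subsection \ref{Not}.

\subsection{The covariance of the noise}

Put $f_n(x):=\kappa_n^2\Delta f(x\Delta)$ for $|x|\le n/2$. Unless stated otherwise, integrals in $x$ are over this interval. We use two facts on regular variation \cite[Theorems 1.5.2 and 1.5.6]{BGT}. The limit in (N) is locally uniform in $x>0$. Moreover, for $\epsilon>0$ and all small enough $\lambda,\lambda'>0$, the ratio $f(\lambda')/f(\lambda)$ is at most $2\max_\pm(\lambda'/\lambda)^{-2d\pm\epsilon}$ (Potter's bounds). Since $f$ is bounded away from the origin, (\ref{nu}) gives
\begin{equation}\label{pot}
f_n(x)\le C\,\frac{\omega(x)}{x^2},\qquad \nu^2f_n(\nu x)\to|x|^{\beta-2}\ \text{ locally uniformly in }x\ne0 .
\end{equation}

Let $\Theta_h(x):=n^{-1}\sum_{j=0}^{n-1}e^{\ii(x-h)t_j}$ and $\alpha_h:=(e^{\ii h\Delta}-1)/\Delta$. The functions $\Theta_h$ are orthonormal, with $|\Theta_h(x)|\le C/(1+\langle x-h\rangle)$. Also $|\alpha_h|\le|h|$ and $\langle x-h\rangle\ge\big||x|-|h|\big|$. Summation by parts gives $\hat\varepsilon_h=\kappa_n\Delta^{1/2}\alpha_h\hat\eta_h$, and therefore
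\begin{equation}\label{Gam}
\widehat\Gamma_{hl}=\alpha_h\bar\alpha_l\int f_n\,\Theta_h\overline\Theta_l\,dx .
\end{equation}

\begin{Lemma}\label{Cov}
Let $\bg$ be the multiplier $(|h/\nu|^\beta)$ and fix $R$. Then:

\noindent i) $\widehat\Gamma_{hh}\le C\omega(h)$ and $\Gamma\le C\bG$;

\noindent ii) $\Pi\Gamma\Pi=\Pi\bg+\bE_1+\bE_2$, with $\|\bE_1\|_\op\to0$ and $\|\bE_2\|\le C_R$;

\noindent iii) $\sup_m|\Pi\bb_m|\to0$.
\end{Lemma}

\begin{proof}
For $\mathsf y\in\mathbb C^n$ put $\mathsf Y:=\sum_h\mathsf y_h\alpha_h\Theta_h$, so that $\sum\mathsf y_h\bar{\mathsf y}_l\widehat\Gamma_{hl}=\int f_n|\mathsf Y|^2$. The frequency $h=0$ does not contribute.

i) Let $\mathsf y$ be supported on $H\le|h|<2H$. On $H/2\le|x|\le4H$ we have $f_n\le C\omega(H)/H^2$, and $\int|\mathsf Y|^2\le4H^2|\mathsf y|^2$. Elsewhere, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
|\mathsf Y(x)|^2\le C|\mathsf y|^2H^3/\max(|x|,H)^2 .
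\end{equation}
Since $1<\beta_\pm<3$, we have $\int_0^H\omega(x)x^{-2}dx\le C\omega(H)/H$ and $\int_H^\infty\omega(x)x^{-4}dx\le C\omega(H)/H^3$. Hence $\int f_n|\mathsf Y|^2\le C\omega(H)|\mathsf y|^2$, which contains the first claim. A general $\mathsf y$ is a sum of pieces $\mathsf y^H$ of this kind, with $H=1,2,4,\dots$. Thus
$$
\int f_n|\mathsf Y|^2\le C\Big(\sum_H\omega(H)^{1/2}|\mathsf y^H|\Big)^2\le C\sum_H\frac{\omega(H)}{(1+H/\nu)^q}\ \sum_hG_h|\mathsf y_h|^2 .
$$
The sum over $H$ is bounded, because $0<\beta_\pm<q$.

ii) Let $\mathcal A:=\{x:\nu/(2R)\le|x|\le2R\nu\}$ and $f^0(x):=\nu^{-2}|x/\nu|^{\beta-2}1_{\mathcal A}(x)$. In (\ref{Gam}), for $h,l\in\mathcal B_R$, write
$$
f_n=(f_n1_{\mathcal A}-f^0)+f_n1_{\mathcal A^c}+\big(f^0-f^0(h)\big)+f^0(h).
$$
The first piece is $o(\nu^{-2})$ uniformly, by (\ref{pot}). It gives a matrix of operator norm $o(1)$.

The second piece gives a positive semidefinite matrix. Its trace, and hence its Hilbert--Schmidt norm, is at most $C_R\nu^3\int\omega(x)x^{-2}\max(|x|,\nu)^{-2}dx\le C_R$.

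For the third piece, $|f^0(x)-f^0(h)|\le C_R\nu^{-2}\min(1,\langle x-h\rangle/\nu)$. By Bessel's inequality, row $h$ of the resulting matrix has squared norm at most $C_R\nu^4\int|f^0-f^0(h)|^2|\Theta_h|^2\le C_R/\nu$. There are $O(\nu)$ rows.

The last piece gives the multiplier $|\alpha_h|^2f^0(h)=|h/\nu|^\beta+o(1)$.

iii) Write $\psi_{j-m}$ as the Fourier coefficient of a function of modulus $f^{1/2}$. This gives
$$
\Big|\sum_h\mathsf y_h(\hat\bb_m)_h\Big|\le n^{-1/2}\int f_n^{1/2}|\mathsf Y|\,dx\qquad\text{for every }m .
$$
Let $\mathsf y$ be a unit vector supported on $\mathcal B_R$, and let $\epsilon>0$. By the Cauchy--Schwarz inequality and i), the region $|x|\le\epsilon n$ contributes at most $C_R\epsilon^{1/2}$. On the remaining region $|\mathsf Y|^2\le C_R\nu^3/x^2$, as in (\ref{tail}). Its contribution is at most
$$
\Big(\int_{|x|>\epsilon n}f_n|\mathsf Y|^2\Big)^{1/2}\le C_R\Big(\frac\nu{\epsilon n}\Big)^{(3-\beta_+)/2}\to0 .
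$$
Since $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\subsection{The kernels}

By (W.II) and Poisson's summation formula, $K(s)=\sum_{m\in\Z}M\mathsf k(M(s-t+2\pi m))$. Hence, on $[0,2\pi]$,
\begin{equation}\label{Kt}
K(s)=M\mathsf k(M(s-t))+O(1/M),\qquad\int K=\phi(0),\qquad\int|K|\le C,\qquad\int|K'|\le CM .
\end{equation}
In the Fourier coordinates, $(\widehat{\bK x})_l=(2\pi)^{-1}\sum_k\phi_ke^{\ii kt}\hat x_{l+k}$. Put $\bar\phi_l:=\sum_{k\equiv l\ ({\rm mod}\ n)}|\phi_k|$. Then $|\widehat\bK_{hl}|\le\bar\phi_{h-l}$, and, since $q<3$ and $M\le\nu$,
\begin{equation}\label{Kf}
\bar\phi_l\le C(1+\langle l\rangle/M)^{-2},\qquad\sum_lG_l\bar\phi_l^2\le CM,\qquad\sum_{k\in\Z}G_k^{1/2}|\phi_{k+1}-\phi_k|\le C .
\end{equation}
Furthermore,
\begin{equation}\label{wb}
G_h|w_h|\le\frac C{\nu+\langle h\rangle},\qquad\sum_hG_h|w_h|\le C,\qquad\sum_hG_h|w_{h+1}-w_h|\le\frac C\nu .
\end{equation}
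Indeed, for $w=1_{[-y,y]}$ these bounds hold with the constant $C(1+y)^{q+1}$, and it remains to integrate with respect to $|\mathsf m|$.

\begin{Lemma}\label{Mat}
The following statements hold. The limits are for fixed $R\ge4$, with $M\to\infty$ and $M/\nu\to0$.

\noindent i) $\|\bD\|_G^2\le C/\nu$, $\ \|\bA\|_G^2\le CM/\nu$, and $\limsup_n(\nu/M)\|\bA-\bA_R\|_G^2\le C/R$.

\noindent ii) $\|\bA_R\|_\op\le CM/\nu$. The rows of $\bA_R$ with $|t_j-t|\ge M^{-1/2}/2$ have total squared norm $o(M/\nu)$.

\noindent iii) The traces of $\bA_R^2$, $\bA_R^2\Gamma$ and $(\bA_R\Gamma)^2$, multiplied by $\nu/M$, tend to the numbers $\tau_0,\tau_1,\tau_2$ of (\ref{tau}).

\noindent iv) $\sum_m(\bb_m^\top\bA_R\bb_m)^2=o(M/\nu)$.
\end{Lemma}

\begin{proof}
i) By (\ref{wb}), $\sum_hG_h^2w_h^2\le C/\nu$, and the part of this sum outside $\mathcal B_{R/2}$ is at most $C/(R\nu)$ for large $n$. Since $G_l\le G_hG_{l-h}$,
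$$
G_lG_h\big|(\widehat{\bK\bD})_{lh}\big|^2\le C\,\big(G_{l-h}\bar\phi_{l-h}^2\big)\big(G_h^2w_h^2\big).
$$
With (\ref{Kf}) this proves the first two claims. If $(h,l)\notin\mathcal B_R^2$, then $h\notin\mathcal B_{R/2}$ or $\langle l-h\rangle\ge\nu/R$. As $\sum_{\langle l\rangle\ge\nu/R}G_l\bar\phi_l^2=o(M)$, the third claim follows.

ii) The first claim follows from $\|\bK\|_\op\le CM$ and $\|\bD\|_\op\le C/\nu$. Let $\mathbf m$ be a multiplier whose eigenvalues $m_h$ have bounded supremum and bounded total variation on $\Z/n\Z$. Then
\begin{equation}\label{comm}
\|\bK\mathbf m-\mathbf m\bK\|^2\le\sum_l\bar\phi_l^2\sum_h|m_{h+l}-m_h|^2\le C\sum_l\langle l\rangle\bar\phi_l^2\le CM^2 .
\end{equation}
This applies to $\Pi$, $\nu\bD\Pi$ and $\nu\bD\Pi\bg$. In particular, $\|\bA_R-\bK\bD\Pi\|\le C_RM/\nu=o((M/\nu)^{1/2})$. Row $j$ of $\bK\bD\Pi$ has squared norm at most $CK(t_j)^2/(n\nu)$. The second claim now follows from (\ref{Kt}).

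iii) In the traces we may replace $\Gamma$ by $\Pi\Gamma\Pi$. By Lemma \ref{Cov}(ii),
$$
\|\bA_R\Pi\Gamma\Pi-\bA_R\bg\|\le\|\bA_R\|\,\|\bE_1\|_\op+\|\bA_R\|_\op\|\bE_2\|=o((M/\nu)^{1/2}).
$$
So, up to $o(M/\nu)$, each trace equals $\tr(\bK\mathbf m\bK\mathbf m')$, where $\mathbf m$ and $\mathbf m'$ are $\bD\Pi$ or $\bD\Pi\bg$. By (\ref{comm}), again up to $o(M/\nu)$, this equals
$$
\tr(\bK^2\mathbf m\mathbf m')=\frac1n\sum_jK(t_j)^2\ \sum_hm_hm_h' .
$$
By (\ref{Kt}) and Parseval's identity, the first factor is $M(2\pi)^{-2}\int\phi^2+o(M)$. The second factor is $(2\pi)^2/\nu$ times a Riemann sum for the inner integral in (\ref{tau}).

iv) Write $\bb_m^\top\bA_R\bb_m=(\Pi\bb_m)^\top\bK\Pi\bD\Pi\bb_m$. The Cauchy--Schwarz inequality gives
$$
\sum_m|\bb_m^\top\bA_R\bb_m|\le\big\||\bK|^{1/2}\Pi\big\|^2\,\|\bD\|_\op\,\|\Pi\bB\|_\op^2\le C_R,
$$
because $\||\bK|^{1/2}\Pi\|^2=n^{-1}\sum_j|K(t_j)|\cdot\#\mathcal B_R\le C_R\nu$. Each term of this sum is at most $\|\bA_R\|_\op|\Pi\bb_m|^2$, which is $o(M/\nu)$ uniformly in $m$ by Lemma \ref{Cov}(iii).
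\end{proof}

\begin{Lemma}\label{End}
We have $|\bG^{1/2}\bD\bio|+|\bG^{1/2}\bA\bio|\le C\nu^{-1/2}$.
\end{Lemma}

\begin{proof}
Since $\hat\iota_h=(2\pi)^{-1/2}e^{-\ii ht_{n-1}}$, the bound for $\bD\bio$ follows from (\ref{wb}). It also covers $\bD\bK\bio=K(t_{n-1})\bD\bio$. The $l$-th Fourier coordinate of $\bK\bD\bio$ has the modulus $(2\pi)^{-1/2}|\sum_k\phi_kw_{l+k}e^{\ii k(t-t_{n-1})}|$. The number $t-t_{n-1}$ stays away from $2\pi\Z$. Summation by parts therefore bounds this modulus by
$$
C\sum_k\big(|\phi_{k+1}-\phi_k|\,|w_{l+k+1}|+|\phi_k|\,|w_{l+k+1}-w_{l+k}|\big).
$$
We use $G_l\le G_kG_{l+k}$ and Young's convolution inequality, with the differences measured in $\ell^1$ and the other factors in $\ell^2$. By (\ref{Kf}) and (\ref{wb}),
$$
|\bG^{1/2}\bK\bD\bio|\le C(\nu^{-1/2}+M^{1/2}\nu^{-1})\le C\nu^{-1/2},
$$
which completes the proof.
\end{proof}

The last lemma shows that the bias due to the noise is confined to the zero-th coefficient. No smoothness of $f$ is used.

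\begin{Lemma}\label{Bias}
We have $\big|\tr(\bA\Gamma)-(2\pi)^{-1}\phi(0)\tr(\bD\Gamma)\big|\le CM\nu^{-1}\log\nu$.
\end{Lemma}

\begin{proof}
As in (\ref{form}), the difference equals $\sum_{k\ne0}\phi_ke^{\ii kt}\mu_k$, where $\mu_k:=\sum_hw_h\widehat\Gamma_{h,h-k}$ is $n$-periodic in $k$. By Lemma \ref{Cov}(i) and (\ref{wb}), $|\mu_0|\le C$. So the non-zero multiples of $n$ contribute $O(M^2/n^2)$. We shall prove that
\begin{equation}\label{mu}
|\mu_k|\le C\,\frac{\log\nu}\nu\,(1+|k|/\nu)^{(q-2)_+},\qquad1\le|k|\le n/2 .
\end{equation}
Since $q<3$ and $M\le\nu$, the lemma then follows from (\ref{Kf}).

Put $\chi_h:=\sin(h\Delta/2)$ and $S_h:=\kappa_n^2\sum_{j=1}^{n-1}E[\eta_0\eta_j]\sin(jh\Delta)$. Let $k=h-l\not\equiv0$. Summing the geometric series along each diagonal of the covariance matrix of $\eta$, we find
$$
\kappa_n^2E\big[\hat\eta_h\overline{\hat\eta_l}\big]=\frac{-2\ii\,(S_h-S_l)}{n(1-e^{-\ii k\Delta})},
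\qquad\text{that is,}\qquad
\widehat\Gamma_{hl}=-\frac{2e^{\ii k\Delta}}{\pi\chi_k}\,\chi_h\chi_l\,(S_h-S_l).
$$
Let $m_h:=w_h\chi_h$, with $w_h$ extended periodically. A shift of the summation index gives
\begin{equation}\label{mu2}
|\mu_k|=\frac2{\pi|\chi_k|}\,\Big|\sum_h\chi_hS_h\big(w_h(\chi_{h-k}-\chi_h)+m_h-m_{h+k}\big)\Big| .
\end{equation}
The summand is $n$-periodic in $h$.

Next we bound $S_h$ for $1\le h\le n/2$. With $\theta:=h\Delta$, another geometric sum gives
$$
S_h=\frac{\kappa_n^2}\pi\int_0^\pi f(\lambda)\,\frac{\sin\theta\,(1-\cos n\lambda)}{2(\cos\lambda-\cos\theta)}\,d\lambda .
$$
For $\lambda,\theta\in(0,\pi)$ we have $\sin\theta/\sin\frac{\lambda+\theta}2\le C\theta/(\lambda+\theta)$ and $|\sin\frac{\lambda-\theta}2|\ge|\lambda-\theta|/\pi$. At $\lambda=x\Delta$ we also have $1-\cos n\lambda\le C\min(1,|x-h|)$. By (\ref{pot}), splitting the integral at $h/2$ and $2h$,
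$$
|S_h|\le\frac C\Delta\int_0^{n/2}\frac{\omega(x)}{x^2}\,\frac{h\,dx}{(x+h)(1+|x-h|)}\le\frac C\Delta\,\frac{\omega(h)}{h^2}\log(2h).
$$
Since $1<\beta_\pm<q$, it follows that, for all $h$,
$$
|\chi_hS_h|\le C\,\frac{\log\nu}\nu\,G_h',\qquad G_h':=(1+\langle h\rangle/\nu)^{q-1}.
$$

By (\ref{wb}), $|\chi_h|\le\Delta\langle h\rangle$ and $|\chi_{h+1}-\chi_h|\le\Delta$, we have
$$
\sum_hG_h'|w_h|\,|\chi_{h-k}-\chi_h|\le C\Delta|k|,\qquad\sum_hG'_h|m_{h+1}-m_h|\le C\Delta,\qquad\sum_hG_h'|m_h|\le C\Delta\nu .
$$
The weights $G'$ are submultiplicative. For $|k|\le\nu$ we telescope and use the second bound, and for $|k|>\nu$ we use the third. This gives
$$
\sum_hG_h'|m_h-m_{h+k}|\le C\Delta\,G_k'\min(|k|,\nu).
$$
Inserting these estimates and $|\chi_k|\ge\Delta|k|/\pi$ in (\ref{mu2}), we obtain (\ref{mu}).
\end{proof}

\end{document}
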